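# From Causal Bandits to Causal MDPs: A Universal Reduction and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Markov decision processes (MDPs) admit regret bounds that do not depend on the number of interventions, provided the learner is told how every intervention affects the parents of the reward and the next state. We replace this table by arbitrary prior knowledge, modeled as a class of possible mechanisms. We give one algorithm that turns any stochastic bandit algorithm for the class into an MDP algorithm with the same regret exponent. If the bandit regret over $n$ rounds is $\sqrt{Bn}$, the MDP regret is
$$\tilde O\big(H^3B^{1-2^{-H}}\sqrt{ST}\big),$$
where $S$ is the number of states, $H$ the horizon and $T$ the number of steps. The bound has no further dependence on the interventions or the parents. We prove that the exponent $1-2^{-H}$ is optimal for every $H\ge2$: for some classes, no algorithm of any kind does better. Thus causal knowledge that makes bandits learnable also makes MDPs learnable, but an MDP can be polynomially harder than the collection of bandits at its states.

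## 1 Introduction

In episodic reinforcement learning (RL), an agent acts in an unknown MDP and is judged by its regret against the best policy. With $S$ states, $A$ actions and $T$ steps, the regret grows like $\sqrt{SAT}$ (Azar et al., 2017). This is of little use when an action sets many variables at once, because $A$ is then exponentially large.

Such actions often work through a few intermediate quantities. A drug regimen acts on a patient through some physiological measurements, and an advertising campaign acts on a customer through interest in the product. Lu, Meisami and Tewari (2021) formalized this as a *causal MDP*. They obtained regret $\tilde O(HS\sqrt{ZT})$, where $Z$ counts the values of these parent variables. Their learner is given the probability $P(z\mid s,a)$ of every parent value under every state and intervention. They asked for an algorithm that learns the causal information along with the MDP and still improves on non-causal methods.

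Some prior knowledge is necessary, since without any the minimax rate does not improve even for bandits (Liu et al., 2024). For bandits, several weaker kinds of knowledge are known to suffice. We therefore ask the general question: *does every gain in causal bandits carry over to causal MDPs, and at what cost?*

Suppose that some prior knowledge gives bandit regret $\sqrt{Bn}$. Then $S$ separate bandits sharing $K$ rounds cost about $\sqrt{BSK}$. For unstructured actions, where $B=A$, an MDP costs the same up to logarithms and powers of $H$. One might expect this in general. We show that the gain always carries over, but that the worst-case cost is larger.

Our contributions are as follows.

1. **A universal reduction.** We introduce causal bandit value iteration (CB-VI), which uses a stochastic bandit algorithm as a black box. It preserves every regret exponent in $[1/2,1]$, and turns $\sqrt{Bn}$ into $\tilde O(H^2\sqrt{BSZT})$ (Theorem 1). This answers the question of Lu et al. for finite state spaces and any form of prior knowledge about the mechanism at each state.

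2. **A bound without $Z$.** The same algorithm has regret $\tilde O(H^3B^{1-2^{-H}}\sqrt{ST})$ for every $T$, even if the parents are unobserved or take infinitely many values (Theorem 2).

3. **A matching lower bound.** For every $H\ge2$, some classes with bandit regret $\sqrt{Bn}$ force MDP regret $\tilde\Omega(B^{1-2^{-H}}\sqrt{SK})$ (Theorem 3). The worst-case dependence on $B$ is therefore $B^{3/4}$ for two steps and $B^{7/8}$ for three, and it tends to $B$.

## 2 Related Work

Causal bandits were introduced by Lattimore et al. (2016). Regret bounds are available when the parent distributions are known (Lu et al., 2020; Eldowa et al., 2024), when only the graph is known (Yabe et al., 2018, for simple regret), and when only the number of parents is known (Shahverdikondori et al., 2025). Lu et al. (2021) extended the first setting to MDPs. Factored MDP algorithms learn unknown tables and scopes (Tian et al., 2020; Rosenberg and Mansour, 2021). Each of these analyses is specific to its model.

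The closest reductions place an *adversarial* online learner at every state (Even-Dar et al., 2009; Jin et al., 2021; Kash et al., 2024). They need that stronger guarantee because the values of the next states change during learning. Our algorithm follows the outline of V-learning (Jin et al., 2021), with the stages of Zhang et al. (2020). It needs only a guarantee for stationary rewards, which is what most causal bandit algorithms provide.

With unstructured actions and normalized returns, the leading regret term of an MDP matches that of a contextual bandit up to logarithms (Zhang et al., 2021). A recent preprint (arXiv:2612.21737) separates the two in the horizon-free tabular setting. Our separation concerns structured actions, is polynomial, and already appears at $H=2$.

Three proof ideas have clear precedents. The change of measure in Lemma 3 is in the tradition of Lai and Robbins (1985). The union bound in Claim 3 is inspired by the profiles of Zhang et al. (2024). The hidden partition in Theorem 3 is adapted from lower bounds for parallel search (Karp et al., 1988; Balkanski and Singer, 2018).

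## 3 Preliminaries

**Mechanisms.** A *mechanism* is a kernel $P(o,z\mid a)$. Here $a$ is an intervention, $z\in\mathcal Z$ is the value of the parent variables, and $o$ is what the learner sees of the causal system. The observation may or may not include $z$. The action set and $Z=|\mathcal Z|$ may be infinite. Prior knowledge is an arbitrary class $\mathcal M$ of mechanisms.

For example, $o$ may list all observed variables while $z$ lists an unknown subset of them, possibly together with hidden confounders.

**Causal bandit.** An instance is an unknown pair of $P\in\mathcal M$ and $f:\mathcal Z\to[0,1]$. Playing $a$ draws $(o,z)\sim P(\cdot\mid a)$ and reveals $o$ and a Bernoulli reward with mean $f(z)$. The regret is the sum of the gaps in mean reward of the actions played.

**Causal MDP.** There are $S$ states and the horizon is $H$. Each pair $(s,h)$ has an unknown mechanism in $\mathcal M$ and an arbitrary unknown kernel from $z$ to a reward $r\in[0,1]$ and a next state $s'$. Playing $a$ draws $(o,z)$ from the mechanism and then $(r,s')$ from the kernel. The learner sees $(o,r,s')$.

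Our upper bounds hold unchanged if every pair has its own class. The model of Lu et al. is the case of singleton classes with $z$ observed.

We write $V_h^*$ and $Q_h^*$ for the optimal value functions. When the pair $(s,h)$ is clear, $\mathbb E_a$ is the expectation over $(r,s')$ under action $a$, and
$$\mathcal Tv=\sup_a\mathbb E_a[r+v(s')].$$

**Regret.** There are $K$ episodes and $T=KH$. The initial states $s_{k,1}$ may be chosen by an adaptive adversary. If $\pi_k$ is the policy in episode $k$, the regret is
$$R_K=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

**Assumption 1 (Bandit learnability).** For each $n\le K$, some algorithm has expected regret at most $\varphi(n)$ over $n$ rounds on every causal bandit over $\mathcal M$. The function $\varphi$ is concave and nondecreasing on $[0,\infty)$, and $\varphi(x)\ge\sqrt x$.

Fix $\delta\in(0,1)$ and put
$$\xi=4SHK/\delta,\qquad L=\log\xi,\qquad \eta=\xi^{-26}.$$
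The notation $\tilde O$ hides absolute constants and powers of $L$. A standard boosting argument gives the following.

**Lemma 1.** Under Assumption 1 there is a bandit algorithm $\mathcal L$ such that, on every instance, with probability at least $1-\eta$ its regret after $n$ rounds is at most $C_0L^3\varphi(n)$ for all $n\le K$. Here $C_0\ge 10$ is an absolute constant.

We set $b(n)=4C_0HL^3\varphi(n)$.

## 4 Causal Bandit Value Iteration

CB-VI keeps upper bounds $\bar V_h$ on the optimal values. The visits to each pair $(s,h)$ are divided into *stages* of lengths $N_1=H$ and $N_{j+1}=\lfloor(1+1/H)N_j\rfloor$. The bound $\bar V_h(s)$ changes only at the end of a stage.

Each stage is divided into *epochs*. An epoch freezes a copy $v$ of $\bar V_{h+1}$ and runs a new copy of $\mathcal L$ on the payoff $r+v(s')$. This is a stationary causal bandit over $\mathcal M$. The epoch is closed early once the accumulated error from using outdated values exceeds a constant multiple of the bandit regret.

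**Algorithm 1: CB-VI**

Initialize $\bar V_h\equiv H-h+1$ for $h\le H+1$. Each pair has its own variables $v,n,\sigma,\mathrm{sum}$, with $\mathrm{sum}=0$ initially. On each visit to $(s,h)$:

1. If no epoch is open at $(s,h)$, start a new copy of $\mathcal L$ and set $v\leftarrow\bar V_{h+1}$, $n\leftarrow0$, $\sigma\leftarrow0$.
2. Play the action of this copy and observe $(o,r,s')$.
3. Give the copy $o$ and a Bernoulli reward with mean $\frac14+\frac{r+v(s')}{4H}$.
4. Set $n\leftarrow n+1$, $\ \sigma\leftarrow\sigma+v(s')-\bar V_{h+1}(s')$, $\ \mathrm{sum}\leftarrow\mathrm{sum}+r+v(s')$.
5. If $\sigma>8b(n)$ or the stage has ended, close the epoch and add $2b(n)$ to $\mathrm{sum}$.
6. If a stage of length $N$ has ended, set $\bar V_h(s)\leftarrow\min\{\bar V_h(s),\lceil K\cdot\mathrm{sum}/N\rceil/K\}$ and $\mathrm{sum}\leftarrow0$.

Outside the calls to $\mathcal L$, the algorithm never enumerates actions and never estimates a transition kernel.

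**Theorem 1.** Let $M=HS\min\{S,Z\}$. Under Assumption 1, with probability at least $1-\delta$, CB-VI satisfies
$$R_K=\tilde O\big(H^2M\,\varphi(K/M)\big).$$
For $\varphi(n)=\sqrt{Bn}$ this is $\tilde O\big(H^2\sqrt{BS\min\{S,Z\}\,T}\big)$.

A causal bandit is a causal MDP with $S=H=1$. Hence, for $\alpha\in[1/2,1]$ and up to logarithms, the bandits over $\mathcal M$ admit regret $O(n^\alpha)$ if and only if the MDPs over $\mathcal M$ admit regret $O(K^\alpha)$ for all fixed $S$ and $H$.

Here are two examples in which $P(z\mid s,a)$ is unknown. In both there are $N$ variables with $k$ values each.

- *Unknown graphs.* Suppose there are no confounders, each state has its own unknown graph with $d$ parents of $(r,s')$, and an intervention sets up to $m\ge d$ variables. Shahverdikondori et al. (2025) give $B=\tilde O\big(k^d\binom Nd/\binom md\big)$. The MDP regret is therefore $\tilde O\big(H^2k^d\sqrt{ST\binom Nd/\binom md}\big)$.
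- *Unknown additive effects.* Suppose $P(z\mid a)=\frac1N\sum_iP_i(z\mid a_i)$. This is a linear bandit of dimension $Nk$ with $k^N$ arms, so $B=\tilde O(N^2k\log k)$ (Lattimore and Szepesvári, 2020, Chapter 22). The MDP regret is polynomial in $N$ and $k$.

When the parents are observed, it is enough to be able to optimize a *known* function of them.

**Corollary 1.** Suppose $z$ is observed, $Z<\infty$, and Assumption 1 holds for algorithms that are told $f$. Then regret $\tilde O(H^2M\varphi(K/M))$ is achievable with $M=HSZ$, where $\tilde O$ also hides powers of $\log Z$.

For a known mechanism we may take $\varphi(n)=\sqrt n$, which gives $\tilde O(H^2\sqrt{SZT})$.

## 5 Removing the Dependence on the Parents

Theorem 1 pays for up to $\min\{S,Z\}$ restarts per state. With many parent values, it is linear in $S$. The next theorem restores $\sqrt S$ for every class.

**Theorem 2.** Suppose Assumption 1 holds with $\varphi(n)=\sqrt{Bn}$, where $B\ge1$. With probability at least $1-\delta$, CB-VI satisfies
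$$R_K=\tilde O\big(H^3B^{1-2^{-H}}\sqrt{ST}\big).$$

The reason is that a bandit algorithm has to explore on behalf of its successors. Suppose that raising the payoff on some set of next states would noticeably raise the optimal value. The algorithm does not know the payoff, so it must visit that set. Every early restart exhibits such a set, and so earlier epochs must already have visited it. A state with $m$ restarts has therefore sent about $m^2$ useful visits to the next layer.

Now suppose that states in layer $h$ restart $m_h$ times. At constant accuracy, a state in layer $h+1$ is learned after about $Bm_{h+1}$ visits. This suggests $m_h^2\approx Bm_{h+1}$ with $m_H=1$. The regret is then $\sqrt{Bm_1SK}=B^{1-2^{-H}}\sqrt{SK}$. Appendix B turns this sketch into a proof.

## 6 Lower Bound

The recursion above is a property of the problem and cannot be avoided by a different algorithm.

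**Theorem 3.** For every $H\ge2$ there is $c_H>0$ with the following property. Let $S\ge2$ and $c_H^{-1}\log^5S\le B\le S^{1/(4H)}$. There is a class $\mathcal M$ such that:

1. some algorithm has expected regret at most $\sqrt{Bn}$, for all $n$, on every causal bandit over $\mathcal M$;
2. for every $K\ge SB^2$ and every algorithm, some causal MDP over $\mathcal M$ has
$$\mathbb E R_K\ge c_H\,\big(B/\log^4S\big)^{1-2^{-H}}\sqrt{SK}.$$

These MDPs are time-homogeneous and have i.i.d. initial states. The parents are observed, and the kernel from parents to rewards and next states is known.

In the construction, the parent values are secretly split into blocks, and steering the parents into a block requires a key. A slow query returns the key of a nearly best block for a submitted payoff. A bandit learner samples its payoff and needs few queries. An MDP learner knows nothing about the value of a block until it has explored the states behind it. It can therefore obtain keys only one at a time, and all states wait for the same key.

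## 7 Discussion

For each fixed horizon, Theorems 2 and 3 determine up to logarithms the worst-case cost of passing from causal bandits to causal MDPs, once $S$ and $K$ are large enough. Knowledge of $P(z\mid s,a)$ can be replaced by any knowledge that suffices for bandits. Up to logarithms and powers of $H$, the effective number of actions is at most squared.

Several questions remain. We have not optimized the powers of $H$, and the exact rate for $S<B^{4H}$ is open. The class in Theorem 3 is designed to be hard, and specific classes can do better. It would be useful to know which ones admit regret $\sqrt{BSK}$. Finally, we have not treated the factored and linear state spaces of Lu et al.

## A Proof for Theorem 1

### A.1 Main Proof

A pair is visited at most once per episode. So the actions that the copies of $\mathcal L$ would play next define the policy $\pi_k$.

Let $\bar V_{k,h}$ be the upper bound at the start of episode $k$. It is nonincreasing in $k$, and step $h$ of episode $k$ uses $\bar V_{k,h+1}$. Define
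$$w_{k,h}=\bar V_{k,h}-V_h^*,\qquad u_{k,h}=w_{k,h}(s_{k,h}),\qquad \Delta_{k,h}=V_h^*(s_{k,h})-Q_h^*(s_{k,h},a_{k,h}).$$
Since $N_{j+1}\ge(1+\frac1{2H})N_j$, the largest possible number $G$ of stages at one pair satisfies $G\le3HL$.

We identify an epoch $i$ at $(s,h)$ with its set of episodes. Let $n_i$ be its length, $v_i$ its frozen function, and
$$\Gamma_i=\mathcal Tv_i-V_h^*(s).$$
Call it *stale* if it is closed with $\sigma>8b(n_i)$. Every other epoch is the last in its stage, so each pair has at most $G$ epochs that are not stale.

**The good event.** Let $\mathcal E$ be the event that the following hold for the first $n$ visits of every epoch, for every $n$.

- **(E1)** $\sum_k\big(\mathcal Tv-\mathbb E_{a_{k,h}}[r+v(s')]\big)\le b(n)$.
- **(E2)** For each of $r+v(s')$, $\ (v-\bar V_{k,h+1})(s')$ and $w_{k,h+1}(s')$, the realized sum is within $b(n)$ of the sum of conditional means.

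The copy of $\mathcal L$ faces the bandit with $f(z)=\frac14+\mathbb E[r+v(s')\mid z]/(4H)$. By Lemma 1, (E1) fails for a given epoch with probability at most $\eta$. By Azuma's inequality, so does each part of (E2). There are at most $HK$ epochs, so $\Pr(\mathcal E^c)\le4HK\eta\le\delta/4$.

**Lemma 2 (Optimism).** On $\mathcal E$, we have $w_{k,h}\ge0$ for all $k,h$. Every epoch $i$ in layer $h$ satisfies $\Gamma_i\ge0$ and
$$n_i\Gamma_i+\sum_{k\in i}\Delta_{k,h}\le\sum_{k\in i}u_{k,h+1}+12b(n_i).\tag{1}$$
With $\gamma_i=\Gamma_i+4b(n_i)/n_i$ and $\rho\in\{1,2\}$,
$$\sum_ku_{k,h}^\rho\le H^\rho\min\{SH,K\}+\Big(1+\frac1H\Big)\sum_{i\text{ in layer }h}n_i\gamma_i^\rho.\tag{2}$$

*Proof.* By (E1) and (E2), a closed epoch adds between $n_i\mathcal Tv_i$ and $n_i\mathcal Tv_i+3b(n_i)$ to $\mathrm{sum}$. If $w_{k,h+1}\ge0$ for all $k$, then $\mathcal Tv_i\ge V_h^*(s)$, so every update keeps $\bar V_h(s)\ge V_h^*(s)$. Backward induction on $h$ gives $w\ge0$ and $\Gamma_i\ge0$.

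The left side of (1) equals $\sum_{k\in i}\big(\mathcal Tv_i-\mathbb E_{a_{k,h}}[r+V_{h+1}^*(s')]\big)$. By (E1) and then (E2), it is at most
$$b(n_i)+\sum_{k\in i}\mathbb E_{a_{k,h}}\big[(v_i-V_{h+1}^*)(s')\big]\le3b(n_i)+\sigma+\sum_{k\in i}u_{k,h+1}.$$
The closing rule gives $\sigma\le8b(n_i)+H\le9b(n_i)$. This proves (1).

After a stage of length $N$, the error at $(s,h)$ is at most
$$\frac1N\sum_i\big(n_i\Gamma_i+3b(n_i)\big)+\frac1K\le\frac1N\sum_in_i\gamma_i,$$
where $i$ ranges over the epochs of that stage. The next stage has at most $(1+1/H)N$ visits. First stages account for at most $\min\{SH,K\}$ visits in the layer, each with error at most $H$. Jensen's inequality now gives (2). ∎

**From epochs to regret.** Work on $\mathcal E$ and define
$$D_h=\sum_{i\text{ in layer }h}b(n_i),\qquad D=\max\{D_1,\dots,D_H,\,H\sqrt{SHK}\},$$
$$X_h=\sum_ku_{k,h}+\sum_{h'\ge h}\sum_k\Delta_{k,h'}.$$
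Inequalities (1) and (2) with $\rho=1$ give $X_h\le(1+1/H)(X_{h+1}+17D)$. Since $X_{H+1}=0$,
$$X_h\le17eHD\le47HD.\tag{3}$$
The regret of episode $k$ is the conditional mean of $\sum_h\Delta_{k,h}\in[0,H^2]$. By Azuma's inequality, outside a further event of probability $\delta/4$,
$$R_K\le47HD+H^2\sqrt{KL}.\tag{4}$$

**Counting restarts.** For a stale epoch $i$ with last episode $k_i$, let $g_i=v_i-\bar V_{k_i,h+1}\ge0$. We have $g_i\ge v_i-\bar V_{k,h+1}$ for all $k\in i$. So (E2) gives
$$\sum_{k\in i}\mathbb E_{a_{k,h}}[g_i(s')]\ge7b(n_i).\tag{5}$$

Call an epoch *heavy* if $\sum_{k\in i}u_{k,h+1}\ge94H\,b(n_i)$. By (3), heavy epochs contribute at most $D/2$ to $D_h$.

**Claim 1.** Each pair has at most $20HL\min\{S,Z\}$ stale epochs that are not heavy.

*Proof.* For a function $\phi$ of the next state, write $\phi(z)=\mathbb E[\phi(s')\mid z]$. Let $i$ be such an epoch. Put $w^+=w_{k_i,h+1}$ and $\theta=b(n_i)/n_i\ge1/K$. Let $\nu$ be the law of $z$ averaged over the actions of the epoch.

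By (5), $\nu(g_i)\ge7\theta$. Since $w^+\le w_{k,h+1}$ for $k\in i$, (E2) gives $\nu(w^+)\le95H\theta$. Hence some $z$ satisfies
$$g_i(z)\ge\frac{w^+(z)}{19H}+\frac1K.$$
The quantity $w_{k,h+1}(z)+19H/K$ therefore shrinks by a factor of at least $1+\frac1{19H}$ during the epoch. It is nonincreasing in $k$ and lies in $[19H/K,20H]$. So this happens at most $20HL$ times for each $z$. The same argument with $s'$ in place of $z$ gives the bound with $S$. ∎

Each layer thus has at most $M'=23LM$ epochs that are not heavy. Their total length is at most $K$, so by concavity they contribute at most $M'b(K/M')$ to $D_h$. Also $H\sqrt{SHK}\le M'b(K/M')$. It follows that
$$D\le2M'b(K/M')\le46LM\,b(K/M).$$
Substituting in (4) proves the theorem. ∎

### A.2 Proof for Lemma 1

Divide time into blocks of lengths $N=1,2,4,\dots$. Put $J=\lceil\log_2(2K/\eta)\rceil$ and $\lambda=\sqrt{N\log(4JK^2/\eta)}$. In each block, start $J$ independent copies of the algorithm for horizon $N$ and advance them in turn. After each full cycle, drop every copy whose total reward trails the leader's by more than $2\varphi(N)+2\lambda$.

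View each copy as a prefix of a full run of length $N$. By Markov's inequality, except with probability $2^{-J}$, some run has regret at most $2\varphi(N)$. By Azuma's inequality, except with probability $\eta/(2K)$, the reward of every prefix of every run is within $\lambda$ of the sum of its means.

On these events the good copy is never dropped. A copy that survives a cycle has regret at most $4\varphi(N)+4\lambda$ at that point. So the block costs at most $J(4\varphi(N)+4\lambda+1)$. At most $1+\log_2n$ blocks start by round $n$, each with $N\le n$. A union bound over the blocks finishes the proof. ∎

### A.3 Proof for Corollary 1

Split each step in two. The action leads from $s$, with zero reward, to an auxiliary state $(s,z)$. This state has one action, which produces $(r,s')$. Run CB-VI on the resulting MDP of horizon $2H$.

At an original state, the bandit payoff is a known function of $z$. We may therefore use the algorithm that is told $f$, and Lemma 1 applies to it unchanged. At an auxiliary state, the bandit regret is zero and the parent takes a single value.

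A layer now has either $S$ states with $Z$ parent values each, or $SZ$ states with one each. In both cases Claim 1 leaves $O(HLSZ)$ epochs that are not heavy. The rest of Section A.1 applies. ∎

## B Proof for Theorem 2

We keep the notation of Appendix A. Now $b(n)=H\sqrt{\hat Bn}$, where $\hat B=16C_0^2L^6B$. Let $M_h$ be the number of epochs in layer $h$. Put
$$E_h=\sum_k(u_{k,h}/H)^2,\qquad e_i=\sum_{k\in i}(u_{k,h+1}/H)^2,$$
so that the $e_i$ of layer $h$ sum to $E_{h+1}$. On $\mathcal E$, inequality (1) and Cauchy–Schwarz give
$$\sqrt{n_i}\,\Gamma_i/H\le\sqrt{e_i}+12\sqrt{\hat B}.\tag{6}$$
Then (2) with $\rho=2$ and Minkowski's inequality give
$$\sqrt{E_h}\le\sqrt{1+1/H}\,\Big(\sqrt{E_{h+1}}+\sqrt{SH}+16\sqrt{\hat BM_h}\Big).\tag{7}$$
It remains to bound $M_h$ in terms of $E_{h+1}$.

### B.1 Forced Exploration

Fix a pair, a function $v:\mathcal S\to[0,H-1]$ and $n\le K$. Call $g:\mathcal S\to[0,H]$ *significant* for $(v,n)$ if
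$$\mathcal T(v+g)\ge\mathcal Tv+3b(n)/n.$$
A run of length $n$ *detects* $g$ if its next states satisfy $\sum_{t\le n}g(s_t')^2>H^2$.

**Lemma 3.** If $g$ is significant for $(v,n)$, a run of $\mathcal L$ with frozen function $v$ fails to detect $g$ with probability at most $2\sqrt\eta$.

*Proof.* Let $\Pr$ and $\Pr'$ be the laws of the whole run with frozen functions $v$ and $v+g$. Let $F$ be the event that $g$ is not detected.

Under $\Pr'$, Lemma 1 gives, with probability at least $1-\eta$,
$$\sum_t\mathbb E_{a_t}[g(s')]\ge n\mathcal T(v+g)-b(n)-n\mathcal Tv\ge2b(n).$$
Outside a further event of probability $\eta$, Azuma's inequality gives $\sum_tg(s_t')\ge b(n)>H\sqrt n$. By Cauchy–Schwarz, $g$ is then detected. So $\Pr'(F)\le2\eta$.

The two laws differ only in the Bernoulli rewards. Their means lie in $[1/4,3/4]$ and differ by $g(s_t')/(4H)$. Write $\Lambda=d\Pr/d\Pr'=\prod_t\lambda_t$. Given everything before the $t$-th Bernoulli draw,
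$$\mathbb E'[\lambda_t^2]\le1+\frac{16}3\Big(\frac{g(s_t')}{4H}\Big)^2\le\exp\Big(\frac{g(s_t')^2}{3H^2}\Big).$$
Therefore $\mathbb E'\big[\Lambda^2\exp\big(-\sum_tg(s_t')^2/(3H^2)\big)\big]\le1$, which implies $\mathbb E'[\Lambda^2\mathbf 1_F]\le e^{1/3}$. Finally,
$$\Pr(F)=\mathbb E'[\Lambda\mathbf 1_F]\le\sqrt{2e^{1/3}\eta}\le2\sqrt\eta.\qquad∎$$

For a stale epoch $i$ at $(s,h)$, let $\underline n_i$ be the power of two with $\underline n_i\le n_i<2\underline n_i$. Define its *type* as
$$\big(s,\ \underline n_i,\ \lfloor\Gamma_i\,\underline n_i/b(\underline n_i)\rfloor\big).$$
Let $J_i$ be the set of later stale epochs in the same layer with the same type.

**Claim 2.** On $\mathcal E$, the function $g_j$ is significant for $(v_i,\underline n_i)$ whenever $j\in J_i$.

*Proof.* Write $n=\underline n_i$. We have $v_i\ge v_j$. Averaging over the actions of epoch $j$ and using (E1) and (5),
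$$\mathcal T(v_i+g_j)\ge\mathcal Tv_j+6\,\frac{b(n_j)}{n_j}\ge\mathcal Tv_i-\frac{b(n)}n+\frac6{\sqrt2}\,\frac{b(n)}n.$$
The second step uses equality of types. Since $6/\sqrt2-1>3$, the claim follows. ∎

### B.2 Handling Adaptivity

The functions $g_j$ depend on the earlier runs, so Lemma 3 does not apply to them directly. We use the fact that all of them together have a short description.

Call a stale epoch $i$ *blind* if more than half of the $g_j$, $j\in J_i$, go undetected in its first $\underline n_i$ visits.

**Claim 3.** Outside an event of probability $\delta/4$, the following holds on $\mathcal E$. If a layer has $m$ stale epochs, then at most $(m+SG)/2$ of them are blind.

*Proof.* Assign an independent random seed to each label $(s,h,\iota)$ with $\iota\le K$. Together with a frozen function, the seed determines a full run at $(s,h)$, including the outcomes of the environment. Let the $\iota$-th epoch at $(s,h)$ follow this run. This does not change the law of the interaction.

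Fix $h$. A *record* with $m$ entries consists of two parts:

- a sequence $(\bar V_{k,h+1})_{k\le K}$ that starts at $H-h$, takes values in $\frac1K\mathbb Z\cap[0,H-1]$, and changes at most $G$ times at each state;
- $m$ entries with distinct labels in layer $h$, each with a first episode, a last episode, a power of two that is at most $K$, and a bit saying whether the entry is marked.

There are at most $(HK^2+1)^{SG}(2SK^4)^m\le\xi^{4(m+SG)}$ records. Since the MDP is fixed, a record determines $v_i$, $g_i$, $\Gamma_i$, the type and $J_i$ for each entry. Call it *valid* if the conclusion of Claim 2 holds for it and more than $(m+SG)/2$ entries are marked.

Fix a valid record. By Lemma 3 and Markov's inequality, the run of a given entry is blind with probability at most $4\sqrt\eta\le\xi^{-12}$. These events involve different seeds and are independent. So all marked entries are blind with probability at most $\xi^{-6(m+SG)}$. The union bound over records, $m$ and $h$ is at most $H\sum_{j\ge1}\xi^{-2j}\le\delta/4$.

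If $\mathcal E$ holds and too many epochs are blind, then the actual history with its blind epochs marked is a valid record of this kind. ∎

### B.3 Solving the Recursion

Work on $\mathcal E$ and the event of Claim 3. Let $i$ be stale and not blind. The functions $g_j$, $j\in J_i$, are decreases of $\bar V_{h+1}$ over disjoint time intervals after epoch $i$. By optimism, $\sum_{j\in J_i}g_j\le w_{k,h+1}$ for all $k\in i$. Since the $g_j$ are nonnegative,
$$e_i\ge\sum_{j\in J_i}\sum_{k\in i}\frac{g_j(s_{k,h+1})^2}{H^2}\ge\frac{|J_i|}2.$$

Fix $x\ge1$ and count these epochs in layer $h$. At most $E_{h+1}/x$ of them have $e_i>x$. Those with $e_i\le x$ have $|J_i|\le2x$, so there are at most $3x$ of each type. By (6), they belong to at most $2SL\big(13+\sqrt{x/\hat B}\big)$ types.

By Claim 3, the number of stale epochs is at most $SG$ plus twice the number that are not blind. Adding the epochs that are not stale,
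$$M_h\le\frac{2E_{h+1}}x+12SLx\Big(13+\sqrt{x/\hat B}\Big)+6SHL.\tag{8}$$

Let $m_h=\hat B^{1-2^{h-H}}$. Then $m_H=1$, $\ m_h^2=\hat Bm_{h+1}$, and $m_{h+1}\le m_h\le\hat B$. We show by backward induction that
$$M_h\le cH^3LS\,m_h,\qquad c=6\cdot10^6.$$
Layer $H$ has no stale epochs, so $M_H\le SG$. Suppose the bound holds for all layers after $h$. Unrolling (7) gives
$$E_{h+1}\le17^2e\,H^2\cdot\hat B\,cH^3LS\,m_{h+1}\le800H^2\cdot cH^3LS\,m_h^2.$$
Take $x=3200H^2m_h$ in (8). The first term is at most $\frac c2H^3LSm_h$. Since $\sqrt{x/\hat B}\le57H$, the other two sum to at most
$$(12\cdot3200\cdot70+6)H^3LSm_h\le\tfrac c2H^3LSm_h.$$
This completes the induction.

By Cauchy–Schwarz, $D_h\le H\sqrt{\hat BM_hK}$. Since $\sqrt{\hat Bm_1}=\hat B^{1-2^{-H}}$,
$$D\le H\,\hat B^{1-2^{-H}}\sqrt{cH^3LSK}.$$
Substituting in (4) proves the theorem. The failure probabilities sum to at most $3\delta/4$. ∎

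## C Proof for Theorem 3

### C.1 The Class

Put $L_0=4\log S$, and let $C_1\ge1$ be the absolute constant of Claim 4 below. Let $\beta$ be the largest number of the form $d^{2^{H-1}}$, with $d$ a positive even integer, such that $C_1L_0^4\beta\le B$. For small enough $c_H$ it exists, and
$$\beta\ge100\log S,\qquad \beta\ge2^{-2^{H-1}}B/(C_1L_0^4).$$

Let $q=\beta^4$. The parent takes values in $\{0,1,\dots,q\}$ and is observed. An action is a triple $(\kappa,Q,\omega)$. Here $\kappa\in[0,1]$ is a key, $\omega\in[0,1]$ is a password, and $Q$ is a subset of $[q]$ or the symbol $\star$.

A *chain of length $\ell$* is a list of $\ell$ distinct passwords, the first of which is $0$. Presenting one of them reveals the next. Presenting the last reveals the chain's *answer*.

The class $\mathcal M$ consists of all mechanisms of the following two kinds. Every observation states the kind and, for a gate, the parameters $m$ and $\ell$.

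**Locks.** A lock has one chain of length $\beta$, whose answer is a key. A *live* lock yields $z=1$ when this key is presented and $z=0$ otherwise. A *dead* lock always yields $z=0$.

**Gates.** A gate has an even divisor $m\le\beta/2$ of $q$, an integer $\ell\ge4\beta$, a partition of $[q]$ into equal blocks $U_1,\dots,U_m$, and distinct keys $\kappa_2,\dots,\kappa_m$. An action *selects* block $j$ if $\kappa=\kappa_j$, and block 1 if $\kappa$ is not one of the keys. Put $p=\sqrt{\beta/\ell}$. The parent is drawn as follows.

- With probability $p$, it is uniform on the selected block.
- With probability $m/\ell$, it is uniform on $[q]$, and the observation flags the round as a *leak*.
- Otherwise it is $0$.

Each $Q\subseteq[q]$ has its own chain of length $\ell$, and $\star$ has a chain of length $m\ell$. The action presents $\omega$ to the chain of $Q$. The answer to $\star$ lists all blocks and keys.

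To define the answer to a set $Q$, let $c_j=|Q\cap U_j|$, let $\mu_j$ be the average of $c_j,\dots,c_m$, and put
$$\tau=8\big(\sqrt{|Q|L_0/m}+L_0\big).$$
Call $j$ an *outlier* if $|c_j-\mu_j|>\tau$. This depends only on $Q$ and $U_1,\dots,U_j$, and $m$ is never an outlier. Let $J$ be the largest outlier, or $0$ if there is none. The answer lists the blocks and keys of index at most $J+1$.

For $J<j<m$ we have $|\mu_{j+1}-\mu_j|=|\mu_j-c_j|/(m-j)\le\tau/(m-j)$. So $c_j\le c_{J+1}+(3+\log m)\tau$ for all $j>J$, and
$$\max_{j\le J+1}c_j\ge\max_jc_j-(3+\log m)\tau.\tag{9}$$

### C.2 The Bandits Are Easy

**Claim 4.** One algorithm has expected regret at most $\sqrt{C_1L_0^4\beta n}$, for all $n$, on every causal bandit over $\mathcal M$.

*Proof.* One round identifies the kind and the parameters. For a lock, spend $\beta$ rounds to get the key and then run an anytime minimax algorithm for two arms. The regret is $\min\{n,\beta\}+O(\sqrt n)=O(\sqrt{\beta n})$.

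For a gate, let $f_j$ be the average of $f$ on $U_j$. Selecting block $j$ costs $p(\max_{j'}f_{j'}-f_j)$, whatever $Q$ and $\omega$ are. Use the odd rounds to advance the chain of $\star$, so that it is complete by round $2m\ell$.

For $i\ge1$ put $t_i=2^i\ell$. Consider the leaks with reward 1 up to round $t_i$. Let $Q$ be the set of their parent values, and let $Y_j$ count those that fall in $U_j$. During rounds $(2t_i,4t_i]$, select a block as follows.

- If $2^i<2m$, use the even rounds of $(t_i,2t_i]$ to obtain the answer to $Q$. Select the listed block with the largest $c_j$.
- Otherwise all blocks are known. Select the one with the largest $Y_j$.

Whatever the actions, $Y_j$ is binomial with mean $2^if_j$. Since $\log m\le L_0$, Bernstein's inequality gives
$$\mathbb E\max_j|Y_j-2^if_j|=O\big(\sqrt{2^iL_0}+L_0\big).$$
In the first case, $\sum_j(Y_j-c_j)$ is at most the number of pairs of leaks with the same parent value. Its mean is at most $(2^im)^2/q\le1$. Also $\mathbb E|Q|\le2^im$, so $\mathbb E\tau\le8(\sqrt{2^iL_0}+L_0)$.

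Using (9) in the first case, the expected value of $\max_{j'}f_{j'}-f_j$ for the selected block is $O(L_0^22^{-i/2})$ in both cases. So round $t>4\ell$ costs $O(pL_0^2\sqrt{\ell/t})=O(L_0^2\sqrt{\beta/t})$. Round $t\le4\ell$ costs at most $p\le2\sqrt{\beta/t}$. Summing over $t$ proves the claim. ∎

This establishes the first part of the theorem.

### C.3 The MDPs Are Hard

Let $N$ be the largest multiple of $q^{H-1}$ with $HN+1\le S$. Since $S\ge\beta^{4H}\ge2Hq^{H-1}$, we have $N\ge S/(4H)$.

Take a complete $q$-ary tree with levels $1,\dots,H$. Each node at level $h$ owns $N_h=N/q^{h-1}$ states. There is also an absorbing state with a dead lock. Any remaining states are unreachable.

The initial state is uniform among the states of the root. At a level $h<H$, a parent value $z\in[q]$ leads to a uniform state of the $z$-th child, and $z=0$ leads to the absorbing state. At level $H$, the reward is 1 if $z=1$, and the next state is absorbing. All other rewards are zero.

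Define
$$m_h=\beta^{1-2^{h-H}},\qquad \ell_1=\Big\lceil\frac{16K}{Nm_1}\Big\rceil,\qquad \ell_h=4\beta\ \ (h\ge2),\qquad W_h=\frac{N_hm_h\ell_h}{16}.$$
For $h<H$, the number $m_h$ is an even divisor of $q$ and is at most $\beta/2$. The assumption $K\ge SB^2$ gives $4\beta\le\ell_1\le32K/(Nm_1)$. Also $K\le W_1$.

The states of a node at level $h<H$ carry gates with parameters $(m_h,\ell_h)$. They share the partition and the keys, but each state has its own passwords. Each state at level $H$ carries its own lock. All partitions, keys and nonzero passwords are drawn independently and uniformly.

Call the root *golden*. A child of a golden node is golden if its index lies in that node's last block. The locks are live exactly at golden leaves. For every realization and every initial state, the optimal value is
$$V^*=\prod_{h<H}\big(\sqrt{\beta/\ell_h}+1/\ell_h\big)\ge2^{2-H}\sqrt{\beta/\ell_1}.\tag{10}$$

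We first analyze the *dead MDP*, in which all locks are dead. There the mechanisms of different nodes are independent. We will use the bound $\Pr(X\ge4\mu)\le(e/4)^{4\mu}$ for a binomial variable $X$ with mean $\mu$, together with $(e/4)^{\beta/4}\le S^{-9}$.

**Claim 5.** Fix an algorithm and a node at level $h<H$ of the dead MDP. With probability at least $1-2S^{-6}$, its last block is not selected in the first $W_h$ visits to the node.

*Proof.* Write $m=m_h$ and $\ell=\ell_h$. Divide these visits into $m/2$ *periods* of $N_h\ell/8$ visits each. The states of successive visits are i.i.d. uniform, so we may draw them in advance. Except with probability $S^2\cdot S^{-9}$, every state gets fewer than $\ell/2$ visits in every period. Condition on such a sequence.

Consider a modified node that differs in two ways.

- It ignores every key and every nonzero password that it has not yet revealed.
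- In period $j$, it answers a set $Q$ using only the outliers of index at most $j-1$.

The modified node never answers $\star$, because each state gets fewer than $m\ell/4$ visits. Until the end of period $j$, it reveals and selects only blocks $1,\dots,j$. So, given $U_1,\dots,U_j$ and the learner's history at that time, the remaining blocks form a uniform partition of the remaining elements.

A chain answered in period $j+1$ must have been addressed more than $\ell/2$ times by the end of period $j$. In particular, no chain is answered in period 1. At the end of period $j$, at most $N_hm$ chains have been addressed this often, and the history determines them.

Fix one such chain, with set $Q$. For $i>j$, the count $c_i$ is conditionally hypergeometric with mean $\mu_{j+1}\le2|Q|/m$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963), so
$$\Pr\big(|c_i-\mu_{j+1}|\ge\tau/2\big)\le2\exp\Big(-\frac{(\tau/2)^2}{2\mu_{j+1}+\tau/2}\Big)\le2e^{-2L_0}.$$
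If all these counts are within $\tau/2$ of $\mu_{j+1}$, then so are their averages $\mu_i$, and no index above $j$ is an outlier. A union bound over periods, chains and blocks gives failure probability at most $N_hm^3e^{-2L_0}\le S^{-6}$.

At the modified node, an unrevealed key or nonzero password is independent of the history. It is therefore guessed with probability zero. Outside these events, the true and modified nodes respond identically when run on the same randomness. Only blocks of index at most $m/2$ are then selected. ∎

Leaks do not depend on the actions. In the first $W_h$ visits to a node at level $h<H$, the number of leaks to a given child is dominated by a binomial variable with mean
$$\frac{W_hm_h}{\ell_hq}=\frac{N_{h+1}m_h^2}{16}=\frac{N_{h+1}\beta m_{h+1}}{16}=\frac{W_{h+1}}4.$$
Since $W_{h+1}\ge\beta/4$, it exceeds $W_{h+1}$ with probability at most $S^{-9}$. Similarly, in the first $W_H=N_H\beta/4$ visits to a leaf, a given state gets $\beta$ or more visits with probability at most $S^{-9}$.

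There are at most $S$ nodes and $S$ states. So with probability at least $1-4S^{-5}\ge7/8$, none of these events occurs and the conclusion of Claim 5 holds at every node.

In that case, every golden node at level $h$ gets at most $W_h$ visits in the whole interaction. This is true at the root because $K\le W_1$. If it is true at a golden node, that node's last block is never selected. Its golden children are then reached only by leaks, at most $W_{h+1}$ times each.

In particular, every state of a golden leaf gets fewer than $\beta$ visits, so almost surely its key is never presented. The true and dead MDPs agree until such a key is presented. Hence the total reward $X$ in the true MDP is zero with probability at least $7/8$.

Each episode pays 1 with conditional probability at most $V^*$, and pays 0 otherwise. By (10) and the choice of parameters, $KV^*\ge1$. So $\mathbb EX^2\le(KV^*)^2+KV^*\le2(KV^*)^2$. Cauchy–Schwarz gives
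$$\mathbb EX\le\sqrt{\Pr(X>0)\,\mathbb EX^2}\le KV^*/2.$$
Therefore
$$\mathbb ER_K\ge\frac{KV^*}2\ge2^{1-H}\sqrt{\frac{KN\beta m_1}{32}}\ge\frac{2^{1-H}}{\sqrt{128H}}\;\beta^{1-2^{-H}}\sqrt{SK}.$$
This holds on average over the random MDP, so it holds for some realization. The lower bound on $\beta$ from Section C.1 completes the proof. ∎
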